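# Convergence, Drift and Wandering of Sequential Sample Average Majorization–Minimization in Collinear Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The `SAM2` algorithm of Fort, Forbes and Nguyen approaches a set of fixed points almost surely. For quantile regression with light-tailed covariates, it is enough that the batch size $N_t$ grows like some positive power of $t$. We study how far convergence to a set can be strengthened to convergence to a point. We consider unpenalized linear quantile regression on a box, with independent noise that has a smooth positive density. The covariates are collinear but pairwise non-proportional, have moments of all orders, and are each binary or continuous. Every observed loss is then constant on the set of minimizers.

We prove that the iterates converge if $\sum_t N_t^{-1}<\infty$, and that no weaker condition covers all these models and all ways of breaking ties. Under a balance condition, which holds for centered Gaussian covariates with an intercept, they converge if and only if $\sum_t N_t^{-3/2}<\infty$. Otherwise every minimizer is a cluster point. For $N_t=\lceil t^\alpha\rceil$ the threshold is $\alpha=2/3$, and it comes from the Bahadur–Kiefer remainder. Finally, when $\sum_t N_t^{-1}=\infty$ and ties are broken by a fixed rule, the iterates approach the solutions of an explicit linear program over the minimizers. With an intercept, this last result needs an arithmetic condition on the batch sizes, which $N_t=t$ satisfies. In simple examples, it drives the iterates to the boundary of the box, however large the box is.

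## 1 Introduction

Given covariates $W\in\mathbb R^\ell$, a response $Y$ and a level $q\in(0,1)$, linear quantile regression seeks the set

$$
\mathcal L:=\operatorname{Argmin}_{\theta\in\mathbb T}\mathsf F(\theta),\qquad \mathsf F(\theta):=\mathbb E\big[\rho_q(Y-\langle\theta,W\rangle)-\rho_q(Y)\big], \tag{1}
$$

where $\rho_q(u):=(q-1_{u<0})u$. This set need not be a single point. A redundant covariate, or an intercept together with the indicators of all the levels of a factor, makes it a polytope. One may then ask whether an algorithm settles on one solution, and on which.

**Stochastic MM algorithms** Fort et al. (2024) introduced Sequential Sample Average Majorization–Minimization (`SAM2`), which minimizes at iteration $t$ the average of a majorizer over $N_t$ new observations. Their Theorem 9 gives almost-sure convergence to a set of fixed points. Their main application is (1), where a separable majorizer reduces an iteration to $\ell$ weighted quantiles. For Gaussian covariates, the theorem allows $N_t=\lceil t^\alpha\rceil$ with any $\alpha>0$.

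Earlier general results on stochastic MM likewise concern objective values or stationarity (Mairal, 2013; Razaviyayn et al., 2016; Cui & Pang, 2022). Convergence to a point is known for one instance of `SAM2`, the convex proximal-gradient method, when $\sum_tN_t^{-1}<\infty$ (Atchadé et al., 2017). That update uses an unbiased gradient estimate, and the analysis does not apply to weighted quantiles.

**Motion along a set of minimizers** A stochastic algorithm can fail to converge when individual losses have nonzero slopes along the solution set; Kong (2026) gives a recent example. This cannot happen in a collinear regression, where stochastic subgradients are orthogonal to the solution set. For smooth losses, a slower noise-induced drift along manifolds of minimizers is described by Blanc et al. (2020) and, using the theory of Katzenberger (1991), by Li et al. (2022). We borrow from these works the separation into fast and slow variables.

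Weighted-median coordinate descent can also stall at non-optimal kinks (Li & Arce, 2004; Wu & Lange, 2008). That phenomenon is absent here, because our $\mathsf F$ is differentiable.

**Second-order theory of quantiles** A sample quantile differs from its linear approximation by a term of order $N^{-3/4}$, with a mixed normal limit law (Bahadur, 1966; Kiefer, 1967; see Arcones, 1996, for regression). Its bias is of order $N^{-1}$ (for regression, see Lee et al., 2018; Franguridi et al., 2020). Proposition 7 below is a uniform version of these known expansions. What is new is the analysis of their accumulation over the iterations.

**Current work and contributions** Along $\mathcal L$, the linear parts of the $\ell$ weighted quantiles cancel exactly, but their remainders do not. Each iteration contributes a mean displacement of order $N_t^{-1}$ and a variance of order $N_t^{-3/2}$. Under assumptions H1–H3 below, which imply those of Fort et al. (2024, Theorem 9), we prove the following.

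- The iterates converge if $\sum_tN_t^{-1}<\infty$ (Theorem 2). For every other admissible schedule, a five-parameter median regression oscillates forever under a suitable deterministic choice of lower and upper medians (Proposition 6).
- In *balanced* models, where the mean displacement of order $N_t^{-1}$ vanishes, the exact condition is $\sum_tN_t^{-3/2}<\infty$. When it fails, the cluster set is all of $\mathcal L$ (Theorem 3). The limiting set of Fort et al. then cannot be replaced by any smaller closed set, even a random one.
- If $\sum_tN_t^{-1}=\infty$, the tie rule is fixed, and the arithmetic condition H4 holds, the iterates asymptotically maximize an explicit linear form over $\mathcal L$ (Theorem 4).

These statements concern the parameter. The fitted values $\langle\theta^t,W\rangle$ converge in all three regimes.

Section 2 gives the model and the algorithm, and Section 3 the main results. Section 4 treats three examples. Proofs are in Section 5.

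**Notations.** We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $e_1,\dots,e_\ell$ for the canonical basis. $\Phi$ and $\phi$ are the standard normal distribution function and density.

## 2 The SAM2 algorithm with collinear covariates

Consider the model $Y=\langle\theta^\star,W\rangle+\epsilon$, where an intercept, if present, is a coordinate of $W$. Set

$$
\Sigma:=\mathbb E[WW^\top],\qquad D_j:=\Sigma_{jj},\qquad D:=\operatorname{diag}(D_1,\dots,D_\ell),\qquad K:=\ker\Sigma .
$$

Thus $\langle k,W\rangle=0$ almost surely for every $k\in K$.

**H1.** (a) $W$ has finite moments of all orders. Each $W_j$ is either *binary*, meaning $\{0,1\}$-valued (the constant $1$ is allowed), or *continuous*, meaning that it has a density.

(b) $K\ne\{0\}$, and no two coordinates of $W$ are linearly dependent.

**H2.** $\epsilon$ is independent of $W$, and its distribution function satisfies $H(0)=q$. Its density $h$ is positive and $C^2$ on $\mathbb R$, and $h,h',h''$ are bounded. We set $h_0:=h(0)$ and $h_1:=h'(0)$.

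**H3.** (a) $\mathbb T$ is a product of compact intervals, and $\theta^\star$ lies in its interior.

(b) The batch sizes are deterministic, and $\sum_tN_t^{-p}<\infty$ for some $p>0$.

Under H1-a, condition H3-b is assumption A4 of Fort et al. (2024). Their majorizer is

$$
\mathsf g(\theta,(W,Y);\tau):=\frac1\ell\sum_{j=1}^\ell\rho_q\big(Y-\langle\tau,W\rangle-\ell(\theta_j-\tau_j)W_j\big)-\rho_q(Y).
$$

`SAM2` may select any minimizer over $\mathbb T$ of its batch average. Algorithm 1 makes this selection explicit through a number $\omega_t$. The values $0$, $1/2$ and $1$ give lower, midpoint and upper quantiles.

---

**Algorithm 1** `SAM2` for quantile regression

**Require:** $\theta^0\in\mathbb T$, batch sizes $N_t$, deterministic numbers $\omega_t\in[0,1]$.

For $t=0,1,\dots$:

1. Draw $N_{t+1}$ new independent copies $(W^i,Y^i)$ of $(W,Y)$.
2. For each $j$, let $[m_j^-,m_j^+]$ be the set of minimizers of $s\mapsto\sum_i\rho_q(Y^i-\langle\theta^t,W^i\rangle-sW^i_j)$. Set $m_j:=(1-\omega_{t+1})m_j^-+\omega_{t+1}m_j^+$. If all the $W_j^i$ vanish, set $m_j:=0$.
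3. Let $\theta^{t+1}$ be the coordinatewise projection of $\theta^t+m/\ell$ on $\mathbb T$.

---

The existing theory gives the following.

**Proposition 1.** *Assume H1–H3. Then $\mathcal L=\mathbb T\cap(\theta^\star+K)$, and with probability one the distance from $\theta^t$ to $\mathcal L$ tends to zero.*

## 3 Asymptotic convergence analysis of the iterates

We begin with a sufficient condition that needs no further assumption.

**Theorem 2.** *Assume H1–H3 and $\sum_tN_t^{-1}<\infty$. For any sequence $\{\omega_t\}$, with probability one, $\theta^t$ converges to a point of $\mathcal L$.*

To go further, we need the two second-order terms in the mean of an update. The first comes from the curvature of $H$. It is the quadratic map $Q:\mathbb R^\ell\to\mathbb R^\ell$ given by

$$
Q_j(u):=-\frac{h_1}{2h_0}\,\mathbb E\Big[W_j\Big(\langle u,W\rangle-\frac{(\Sigma u)_j}{D_j}W_j\Big)^2\Big]. \tag{2}
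$$

Note that $Q(u+k)=Q(u)$ for $k\in K$.

The second is the bias of a weighted quantile. For a tie rule $\omega$, set

$$
b_0:=\frac{1/2-q}{h_0}-\frac{q(1-q)h_1}{2h_0^3},\qquad r(n):=(1-\omega)\lceil nq\rceil+\omega(\lfloor nq\rfloor+1)-nq-\frac12,
$$

and

$$
\beta_j(N):=\begin{cases}b_0\,\mathbb E[W_j^3]/D_j&\text{if $W_j$ is continuous},\\[2pt] b_0+\mathbb E[r(n_j)]/h_0,\quad n_j\sim\operatorname{Bin}(N,D_j),&\text{if $W_j$ is binary}.\end{cases} \tag{3}
$$

We call the model **balanced** if $Q(u)$ and $\beta(N)$ are orthogonal to $K$ for all $u$, all $N$ and all the tie rules in use. For instance, if $q=1/2$, $h_1=0$ and $\omega_t\equiv1/2$, then $Q=\beta=0$ for every design. Section 4.1 gives balanced models with arbitrary $q$ and $h$.

**Theorem 3.** *Assume H1–H3 and that the model is balanced. With probability one,*

*i) if $\sum_tN_t^{-3/2}<\infty$, then $\theta^t$ converges to a point of $\mathcal L$;*

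*ii) if $\sum_tN_t^{-3/2}=\infty$, then the set of cluster points of $\{\theta^t\}$ is the whole of $\mathcal L$.*

We now identify the drift in general, for a fixed rule $\omega_t\equiv\omega$. Set $\bar r:=(\omega-1/2)/n_q$ if $q$ is rational with reduced denominator $n_q$, and $\bar r:=0$ if $q$ is irrational. By periodicity or equidistribution, $\bar r$ is the Cesàro mean of $r(n)$.

For a nonconstant binary covariate, $\mathbb E[r(n_j)]\to\bar r$ as $N\to\infty$. Indeed, for an integer $v$ with $vq\notin\mathbb Z$, we have $\mathbb E[e^{2\pi\mathrm i vqn_j}]=(1-D_j+D_je^{2\pi\mathrm i vq})^N\to0$. Hence $qn_j$ is asymptotically uniform on the closed subgroup of $\mathbb R/\mathbb Z$ generated by $q$. For an intercept, $n_j=N$, so the averaging must come from the schedule.

**H4.** Either no coordinate of $W$ is constant, or there is a sequence $\varepsilon_t\to0$ such that $\sum_t(r(N_t)-\bar r-\varepsilon_t)/N_t$ converges.

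H4 holds if $N_t=t$ for large $t$, as in the schedule $N_t=\max(100,t)$ of Fort et al. (2024). To see this, put $R_t:=\sum_{n\le t}(r(n)-\bar r)=o(t)$ and $\varepsilon_t:=R_t/(t+1)$. For large $t$, the general term is then $R_t/(t+1)-R_{t-1}/t$, which telescopes.

Equip $\mathbb R^\ell$ with the inner product $\langle x,y\rangle_D:=\langle x,Dy\rangle$. The matrix $M:=D^{-1}\Sigma/\ell$ is self-adjoint and nonnegative for this inner product, with kernel $K$ and trace one. Let $u_1,\dots,u_\ell$ be a $D$-orthonormal eigenbasis, with eigenvalues $\mu_i\in[0,1]$. Define the **drift vector** $a$ by

$$
a_j:=b_0\frac{\mathbb E[W_j^3]}{D_j}+\frac{\bar r}{h_0}1_{\{W_j\text{ is binary}\}}+\frac{q(1-q)}{\ell h_0^2}\sum_{i=1}^\ell\frac{Q_j(u_i)}{2-\mu_i}. \tag{4}
$$

**Theorem 4.** *Assume H1–H4, $\omega_t\equiv\omega$ and $\sum_tN_t^{-1}=\infty$. For any $\theta^0\in\mathbb T$, with probability one, the distance from $\theta^t$ to*

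$$
\mathcal L_a:=\operatorname{Argmax}_{\theta\in\mathcal L}\langle a,\theta\rangle
$$

*tends to zero.*

If $a$ is not orthogonal to $K$, then $\mathcal L_a$ lies on the boundary of $\mathbb T$. If in addition $\dim K=1$, it is one end of the segment $\mathcal L$. The limit is then fixed by the bounds imposed on the parameter, and it does not depend on the initial value. Removing the bounds does not help.

**Corollary 5.** *Assume H1, H2 and H3-b, and run Algorithm 1 without projection. Suppose that either*

- *the model is balanced and $\sum_tN_t^{-3/2}=\infty$; or*
- *$\omega_t\equiv\omega$, H4 holds, $a$ is not orthogonal to $K$, and $\sum_tN_t^{-1}=\infty$.*

*Then $\{\theta^t\}$ is unbounded with probability one.*

*Proof.* Let $n$ be an integer such that $\theta^0,\theta^\star\in[-n,n]^\ell$. On the event that the sequence stays in $[-n,n]^\ell$, it coincides with the sequence computed from the same data with $\mathbb T=[-n-1,n+1]^\ell$. By Theorem 3 or 4, the latter almost surely has a cluster point on the boundary of $\mathbb T$. So the event is null for every $n$. □

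## 4 Examples

### 4.1 Gaussian covariates with a redundant column

Let $W=(1,W')$ satisfy H1, where $W'$ has continuous coordinates and the same law as $-W'$. An example is $W'=(G_1,G_2,G_1+G_2)$ with $G_1,G_2$ independent standard normal. We show that the model is balanced for every $q$ and every noise satisfying H2.

Since $W'$ is centered, each $k\in K$ has zero intercept coordinate. For any other coordinate $j$, symmetry gives $\mathbb E[W_j^3]=0$, so $\beta_j=0$. The expression squared in (2) has the form $c+L(W')$, where $L$ is linear and $\mathbb E[W_jL(W')]=0$. Odd moments of $W'$ vanish, so $Q_j=0$.

By Theorem 3, with $N_t=\lceil t^\alpha\rceil$, the iterates converge if $\alpha>2/3$. If $0<\alpha\le2/3$, they return infinitely often to every neighborhood of every minimizer.

### 4.2 An intercept and one factor

Let $W=(1,W_1,\dots,W_J)$, where $W_1,\dots,W_J$ are the indicators of $J\ge2$ equally likely groups. We index the intercept by $0$. Then $\ell=J+1$, and $K$ is spanned by $k=(1,-1,\dots,-1)$.

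Here $Q_j=0$ for $j\geq1$, and $Q_0(u)$ is $-h_1/(2h_0)$ times the empirical variance of the $J$ group coordinates of $u$. This variance is the squared $D$-norm of the $D$-orthogonal projection of $u$ on the space of contrasts, that is, of vectors with zero intercept and zero sum. That space has dimension $J-1$, and $M$ acts on it as multiplication by $1/\ell$. Therefore (4) gives

$$
\langle a,k\rangle=-\frac{J-1}{h_0}\Big(\frac12-q+\bar r-\frac{J}{2J+1}\,\frac{q(1-q)h_1}{h_0^2}\Big).
$$

Take standard Cauchy noise, shifted so that $H(0)=q$, and put $x:=q-1/2$. Then $h_1/h_0^2=-2\pi\tan(\pi x)$, and the factor in parentheses is

$$
\bar r-x+\frac{2J}{2J+1}\,\pi\Big(\frac14-x^2\Big)\tan(\pi x).
$$

The expansion $\pi\tan(\pi x)=\sum_{n\ge0}2x/((n+1/2)^2-x^2)$ shows that $\pi(1/4-x^2)\tan(\pi x)/x\ge2$ for $x\neq0$. Hence $\langle a,k\rangle\ne0$ in both of the following cases:

- $q\ne1/2$ with the midpoint rule, where $\bar r=0$;
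- $q=1/2$ with lower medians or with upper medians, where $\bar r=\mp1/4$.

In both cases, with $N_t=\max(100,t)$, the iterates converge to an end of $\mathcal L$, and they are unbounded if the projection is omitted. The Cauchy noise and the schedule are those of the experiment of Fort et al. (2024), whose design has full rank.

### 4.3 Two factors, and the sharpness of Theorem 2

Let $W\in\{0,1\}^5$ list the row and column indicators of a uniformly chosen cell of a $2\times3$ table. Let $q=1/2$, and let the noise be standard Cauchy.

**Proposition 6.** *In this model, assume H3 and $\sum_tN_t^{-1}=\infty$. There is a deterministic sequence $\omega_t\in\{0,1\}$ such that, with probability one, both ends of the segment $\mathcal L$ are cluster points of $\{\theta^t\}$.*

*Proof.* H1, H2 and H4 hold, and $K$ is spanned by $k=(1,1,-1,-1,-1)$. Since $b_0=0$ and $Q=0$, we have $\langle a,k\rangle=-(\omega-1/2)/(2h_0)$. By Theorem 4, from any time and any state, the constant rule $\omega=0$ leads to one end $z_0$ and the rule $\omega=1$ leads to the other end $z_1$.

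Set $T_0:=0$. Given $T_{i-1}$, use the rule $i\bmod 2$ until a deterministic time $T_i>T_{i-1}$. Choose $T_i$ so large that $\theta^{T_i}$ is within $1/i$ of $z_{i\bmod2}$ with probability at least $1-2^{-i}$. The Borel–Cantelli lemma concludes the proof. □

## 5 Proofs and Technical results

By translation, we take $\theta^\star=0$. Norms, distances and projections refer to $\langle\cdot,\cdot\rangle_D$. Since $D$ is diagonal, step 3 of Algorithm 1 is the projection on $\mathbb T$ in this sense.

Let $P$ be the orthogonal projection on $K$. Set $\Lambda:=\ell^{-1}PD^{-1}$ and $d(x):=\operatorname{dist}(x,\mathbb T\cap K)$. For $k\in K$ we have $\langle k,\Lambda x\rangle_D=\langle k,x\rangle/\ell$. Thus $\Lambda x=0$ if and only if $\langle k,x\rangle=0$ for all $k\in K$.

Let $\mathcal F_t$ be generated by the first $t$ batches. We use the theorem of Robbins & Siegmund (1971): if $V_t,b_t,c_t$ are nonnegative and adapted, $\mathbb E[V_{t+1}|\mathcal F_t]\le V_t-b_t+c_t$, and $\sum_tc_t<\infty$ almost surely, then almost surely $V_t$ converges and $\sum_tb_t<\infty$. For bounded $V_t$, it suffices that the inequality holds from some random time on, since any earlier excess can be added to $c_t$.

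### 5.1 Proof of Proposition 1

We use the following case of Fort et al. (2024, Theorem 9). Suppose that:

- $\mathsf g$ is continuous in $(\theta,\tau)$ on the compact set $\mathbb T^2$, with an envelope in $L^p$ for some $p\geq2$, and $\sum_tN_t^{-p/2}<\infty$;
- $\mathsf F$ is continuous, and $\mathsf G(\theta;\tau):=\mathbb E[\mathsf g(\theta,(W,Y);\tau)]\ge\mathsf F(\theta)$, with equality if and only if $\theta=\tau$;
- each $\mathsf G(\cdot;\tau)$ has a unique minimizer $\mathsf T(\tau)$, and $\mathsf F$ is constant on the fixed points of $\mathsf T$.

Then the `SAM2` sequence almost surely approaches the set of these fixed points.

The first condition follows from H1-a, H3 and the Lipschitz property of $\rho_q$. The function $f(y):=\int_0^y(H-q)$ is nonnegative, differentiable and strictly convex, and it vanishes only at $0$. Moreover,

$$
\mathsf F(\theta)=\mathbb E[f(\langle\theta,W\rangle)],\qquad \mathsf G(\theta;\tau)=\frac1\ell\sum_j\mathsf F\big(\tau+\ell(\theta_j-\tau_j)e_j\big).
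$$

Hence $\mathcal L=\mathbb T\cap K$, and $\mathsf G(\cdot;\tau)$ is strictly convex. Jensen's inequality gives $\mathsf G\ge\mathsf F$. Equality forces $(\theta_j-\tau_j)W_j$ to be almost surely the same for all $j$, and then $\theta=\tau$ by H1-b. Finally, $\mathsf G(\cdot;\tau)$ and $\mathsf F$ are convex and have the same gradient at $\tau$. So the fixed points of $\mathsf T$ are exactly the points of $\mathcal L$. □

### 5.2 One iteration without the constraint

Fix a current point $\theta\in\mathbb T$, a batch size $N$ and a rule $\omega$. Let $m$ be the vector of Algorithm 1, and let $\tilde m$ be its coordinatewise truncation to $[-1,1]$. Write

$$
d:=d(\theta),\qquad \delta:=d+N^{-1/2}.
$$

Constants are uniform in $\theta$, $N$ and $\omega$. Note that $|\langle\theta,W\rangle|\le Cd\|W\|$ almost surely. Define

$$
\xi_j(s):=W_j\big(1_{\epsilon<\langle\theta,W\rangle+sW_j}-q\big),\qquad S_j(s):=\mathbb E[\xi_j(s)],
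$$

and let $\hat S_j(s)$ be the batch average of $\xi_j(s)$. It is a subgradient at $s$ of the objective in step 2, divided by $N$. The centered vector $\zeta:=S(0)-\hat S(0)$ satisfies

$$
\Lambda\zeta=0,\qquad N\operatorname{Cov}(\zeta)=q(1-q)\Sigma+O(d). \tag{5}
$$

**Proposition 7.** *Assume H1, H2 and H3-a. There is $d_0>0$ such that the following hold when $d\le d_0$.*

*i) $S_j$ has a unique zero $\bar s_j$, and $D\bar s=-\Sigma\theta+Q(\theta)+O(d^3)$. For every $p\ge1$, $\mathbb E\|\tilde m-\bar s\|^p=O(N^{-p/2})$ and $\mathbb P(m\ne\tilde m)=O(N^{-p})$.*

*ii) $\tilde m=-D^{-1}\Sigma\theta+h_0^{-1}D^{-1}\zeta+R$, with $\mathbb E\|R\|^2=O(\delta^3)$.*

*iii) $D\,\mathbb E[\tilde m]=-\Sigma\theta+Q(\theta)+\beta(N)/N+O(\delta^3)$.*

*iv) For each $L>0$ there are $c_L>0$ and $N_L$ such that, if $N\ge N_L$, $d\le LN^{-1/2}$ and $k$ is a unit vector of $K$, then*

$$
\mathbb P\big(|\langle k,\tilde m\rangle_D|\ge c_LN^{-3/4}\big)\ge c_L .
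$$

*Proof.* **Item i.** We have $S_j(s)=\mathbb E[W_j(H(\langle\theta,W\rangle+sW_j)-q)]$. This function is $C^3$ in $(s,\theta)$, with bounded derivatives. Its derivative in $s$ is positive, hence at least some $c>0$ on $[-1,1]\times\mathbb T$. Since $S_j(0)=O(d)$, for small $d_0$ there is a unique zero, and $|\bar s_j|\le Cd\le1/2$. By Taylor's formula,

$$
S_j(s)=h_0\big((\Sigma\theta)_j+D_js\big)+\frac{h_1}2\mathbb E\big[W_j(\langle\theta,W\rangle+sW_j)^2\big]+O(d^3+|s|^3). \tag{6}
$$

This first gives $D_j\bar s_j=-(\Sigma\theta)_j+O(d^2)$. Substituting in the quadratic term gives the stated expansion.

If $\bar s_j<s\le1$ and $m_j>s$, then $\hat S_j(s)\le0$, whereas $S_j(s)\ge c(s-\bar s_j)$. The Marcinkiewicz–Zygmund and Markov inequalities give, for all $p\geq2$,

$$
\mathbb P(m_j>s)\le C_p\big(\sqrt N\,|s-\bar s_j|\big)^{-p}. \tag{7}
$$

The same bound holds for $\mathbb P(m_j<s)$ when $-1\le s<\bar s_j$. The remaining claims follow. In particular, $\mathbb E\|\tilde m\|^p=O(\delta^p)$.

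**Item ii.** Set $\nu_j(s):=\hat S_j(s)-S_j(s)+\zeta_j$, so that $\nu_j(0)=0$. For any interval $[s_1,s_1+v]$ with $v\ge1/N$,

$$
\mathbb E\sup_{s_1\le s\le s_1+v}|\nu_j(s)-\nu_j(s_1)|^4\le Cv^2N^{-2}. \tag{8}
$$

Indeed, $\xi_j(s)-\xi_j(s_1)$ is $|W_j|$ times the indicator of an event that increases with $s$. After symmetrization by random signs, and conditionally on the batch, the process is therefore a sequence of partial sums. The Doob and Khintchine inequalities bound the left side by $CN^{-4}\mathbb E(\sum_ig_i^2)^2$, where the $g_i$ are independent copies of $\xi_j(s_1+v)-\xi_j(s_1)$. As $h$ is bounded, $\mathbb E[g_i^2+g_i^4]\le Cv$, and (8) follows.

Decompose according to whether $|\tilde m_j|\le\delta$ or $2^{i-1}\delta<|\tilde m_j|\le2^i\delta$ with $i\geq1$. The latter event has probability $O(2^{-4i})$. By (8) and the Cauchy–Schwarz inequality,

$$
\mathbb E[\nu_j(\tilde m_j)^2]\le C\sum_{i\ge0}\frac{2^i\delta}{N}\,2^{-2i}=O(\delta^3).
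$$

Almost surely, the breakpoints of the objective in step 2 are distinct, so $|\hat S_j(m_j)|\le N^{-1}\max_i|W^i_j|$. With (6), this gives, on $\{m=\tilde m\}$,

$$
h_0D_jR_j=-\nu_j(\tilde m_j)+O\big(d^2+\tilde m_j^2+N^{-1}\max_i|W_j^i|\big). \tag{9}
$$

Since $W$ has eight moments, $\mathbb E\max_i|W_j^i|^2=O(N^{1/4})$. So the right side of (9) has second moment $O(\delta^3)$. The event $\{m\ne\tilde m\}$ contributes $O(N^{-2})$, by Item i and the boundedness of $\mathbb E\|R\|^4$.

**Item iii.** By Item i, it suffices to prove that $D_j(\mathbb E[\tilde m_j]-\bar s_j)=\beta_j(N)/N+O(\delta^3)$.

*Binary covariate.* Let $n$ be the number of observations with $W_j^i=1$. Given $n\geq1$, their residuals are i.i.d. with distribution function $q+S_j/D_j$. Its inverse $\psi$ is $C^3$ on a fixed neighborhood of $q$, with uniformly bounded derivatives, and

$$
\psi(q)=\bar s_j,\qquad \psi'(q)=1/h_0+O(d),\qquad \psi''(q)=-h_1/h_0^3+O(d).
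$$

The numbers $m_j^-$ and $m_j^+$ are the order statistics of ranks $\lceil nq\rceil$ and $\lfloor nq\rfloor+1$. A uniform order statistic $U$ of rank $i$, with $|i-nq|\le1$, has a Beta law and satisfies

$$
\mathbb E[U-q]=\frac{i-nq-q}n+O(n^{-2}),\quad \mathbb E[(U-q)^2]=\frac{q(1-q)}n+O(n^{-2}),\quad \mathbb E|U-q|^p=O(n^{-p/2}).
$$

Expand $\psi$ on the event that both uniform order statistics lie in a small fixed neighborhood of $q$. Its complement has probability $O(n^{-p})$ for all $p$. We obtain

$$
\mathbb E[\tilde m_j\,|\,n]=\bar s_j+\frac{b_0+r(n)/h_0+O(d)}n+O(n^{-3/2}).
$$

The event $n<ND_j/2$ has exponentially small probability. On its complement, $|D_j/n-1/N|\le C|n-ND_j|/N^2$, and this bound has mean $O(N^{-3/2})$. The claim follows.

*Continuous covariate.* We use the following consequence of Osipov's inequality (Petrov, 1975, Chapter VI, Theorem 1). Consider $N$ i.i.d. centered variables distributed as $X$, with variance $\sigma^2>0$, finite fourth moment and characteristic function $\varphi$. The distribution function $F_N$ of their standardized sum satisfies

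$$
\Big|F_N(z)-\Phi(z)-\frac{\mathbb E[X^3]}{6\sigma^3\sqrt N}(1-z^2)\phi(z)\Big|\le\frac{C}{(1+|z|)^4}\Big(\frac{\mathbb E[X^4]}{\sigma^4N}+N^6\Big(\sup_{|v|\ge v_0}|\varphi(v)|+\frac1{2N}\Big)^N\Big),
$$

where $v_0:=\sigma^2/(12\,\mathbb E|X|^3)$ and $C$ is universal.

The variable $\xi_j(s)$ equals $(1-q)W_j$ or $-qW_j$, so its law is absolutely continuous. This law depends continuously, in total variation, on $(s,\theta)\in[-1,1]\times\mathbb T$. By compactness, its standard deviation $\sigma(s)$ is bounded below, and the supremum above is bounded away from one. Set $\tau(s):=S_j(s)/\sigma(s)$ and $z:=\sqrt N\tau(s)$. For all but countably many $s\in[-1,1]$,

$$
\mathbb P(m_j\le s)=\mathbb P(\hat S_j(s)>0)=\Phi(z)+\frac{\lambda_3(s)}{\sqrt N}(z^2-1)\phi(z)+O\Big(\frac1{N(1+|z|)^4}\Big),
$$

where $\lambda_3$ is uniformly bounded and Lipschitz. We insert this in the identity

$$
\mathbb E[\tilde m_j]-\bar s_j=\int_{-1}^1\big(1_{s\ge\bar s_j}-\mathbb P(m_j\le s)\big)\,\mathrm ds .
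$$

Since $\tau'(\bar s_j)$ is bounded below, $\tau$ has a local $C^3$ inverse $\psi$ on a fixed interval $[-\tau_0,\tau_0]$, with $\psi(0)=\bar s_j$ and uniformly bounded derivatives. By (7), the values of $s$ outside its range contribute $O(N^{-2})$. On the range, substitute $s=\psi(z/\sqrt N)$, so that

$$
\mathrm ds=N^{-1/2}\big(\psi'(0)+\psi''(0)zN^{-1/2}+O(z^2/N)\big)\mathrm dz .
$$

We have $\int(1_{z\ge0}-\Phi)=0$, $\int z(1_{z\ge0}-\Phi)=1/2$ and $\int(z^2-1)\phi=0$. Therefore

$$
\mathbb E[\tilde m_j]-\bar s_j=\frac{\psi''(0)}{2N}+O(N^{-3/2}).
$$

The number $\psi''(0)$ is Lipschitz in $\theta$ and constant on $\mathcal L$, so it is within $O(d)$ of its value at $\theta=0$. There, with $m_3:=\mathbb E[W_j^3]$,

$$
S_j(s)=h_0D_js+\tfrac12h_1m_3s^2+O(s^3),\qquad \sigma(s)^2=q(1-q)D_j+(1-2q)h_0m_3s+O(s^2).
$$

These expansions give $\psi''(0)/2=-\tau''(0)/(2\tau'(0)^3)=b_0m_3/D_j^2$, as required.

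**Item iv.** Suppose that the claim fails. Then there is a sequence of $(N,\theta,\omega,k)$, with $N\to\infty$ and $d\le LN^{-1/2}$, along which $N^{3/4}\langle k,\tilde m\rangle_D\to0$ in probability. Passing to a subsequence, we may assume that $\sqrt N\Sigma\theta$ converges and that $k$ tends to a unit vector, still denoted by $k$.

Set $B_{N,j}(x):=N^{3/4}\nu_j(x/\sqrt N)$. For fixed $x$, every absolute moment of $\xi_j(x/\sqrt N)-\xi_j(0)$ is $O(N^{-1/2})$. Two facts follow: Lyapunov's fourth-moment condition holds, and the covariance of $B_{N,j}(x)$ with $\sqrt N\zeta$ is $O(N^{-1/4})$. The covariances among the $B_{N,j}(x)$ converge by dominated convergence, after the substitution $\epsilon=\langle\theta,W\rangle+y/\sqrt N$.

By (8), for large $N$ the oscillation of $B_{N,j}$ on an interval of length $v$ has fourth moment at most $Cv^2$. A union bound over $O(1/v)$ intervals gives asymptotic equicontinuity on compact sets.

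Together with Item ii, this shows that $(\sqrt N\tilde m,B_N)$ converges in law to a pair $(Z,B)$, with locally uniform convergence in the second component. Here $Z$ is Gaussian, with covariance a positive multiple of $D^{-1}\Sigma D^{-1}$. The process $B$ is centered, Gaussian, continuous and independent of $Z$. Since $\langle k,\tilde m\rangle_D=\langle k,R\rangle_D$, equation (9) yields

$$
h_0N^{3/4}\langle k,\tilde m\rangle_D\ \Longrightarrow\ -\sum_jk_jB_j(Z_j).
$$

Using $\langle k,W\rangle=0$, the conditional variance of the limit given $Z$ is

$$
h_0\,\mathbb E\Big[\int_{\mathbb R}\Big(\sum_jk_jW_j1_{y<Z_jW_j}\Big)^2\mathrm dy\ \Big|\ Z\Big], \tag{10}
$$

where $W$ is independent of $Z$.

Choose $j$ with $k_j\ne0$. By H1-b, every pair $(Z_i,Z_j)$ with $i\neq j$ has a density. So on the event $W_j\ne0$, which has positive probability, $Z_jW_j$ almost surely differs from every other $Z_iW_i$. The step function in (10) then has a nonzero jump at $Z_jW_j$, and the integral is positive. The limit is thus not identically zero, a contradiction. □

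### 5.3 The effect of the constraint

Let $\theta'$ be the actual next iterate, and let $\theta^+:=\theta+\tilde m/\ell$. Proposition 7 and (5) show that $\Delta:=P(\theta^+-\theta)=PR/\ell$ satisfies

$$
\mathbb E[\Delta]=\Lambda\big(Q(\theta)+\beta(N)/N\big)+O(\delta^3),\qquad \mathbb E\|\Delta\|^2=O(\delta^3). \tag{11}
$$

Projection on $\mathbb T$ can cause much larger displacements. The next lemma shows that they only decrease our test functions.

**Lemma 8.** *Assume H1, H2 and H3-a. After decreasing $d_0$, the following hold.*

*i) There is $\gamma\in(0,1)$ such that, for $d\le d_0$ and $p\ge1$,*

$$
d(\theta^+)\le\gamma d+C\|\tilde m-\bar s\|,\qquad \mathbb E[d(\theta^+)^p]\le\gamma d^p+C_pN^{-p/2}.
$$

*ii) Let $\mathcal C$ be a nonempty compact convex subset of $\mathcal L\cap\operatorname{int}\mathbb T$. Let $\chi:\mathbb R^\ell\to K$ be a homogeneous quadratic map, invariant under translations by $K$. For $o\in K$, set*

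$$
y(x):=\operatorname{dist}(Px+\chi(x)+o,\ \mathcal C)^2 .
$$

*There is $d_1\in(0,d_0]$ such that, if $d+\|o\|\le d_1$, then $d(\theta')\le d(\theta^+)$ and $y(\theta')\le y(\theta^+)$, outside an event whose probability is $O(N^{-p})$ for every $p$.*

*Proof.* **Item i.** Let $v:=\theta-P\theta$, and let $r_0$ be the radius of a ball centered at $0$ and contained in $\mathbb T$. If $v\neq0$, the point $r_0P\theta/(r_0+\|v\|)$ is a convex combination of $\theta$ and $-r_0v/\|v\|$, so it lies in $\mathcal L$. Hence $d\le C\|v\|$.

Let $z$ be the point of $\mathcal L$ nearest to $\theta$, and let $\mu_-$ be the least positive eigenvalue of $M$. Then

$$
\|(I-M)(\theta-z)\|^2\le d^2-\mu_-\|v\|^2\le(1-c)d^2 .
$$

Also, $\theta^+-z=(I-M)(\theta-z)+O(d^2)+(\tilde m-\bar s)/\ell$. This gives the first inequality for small $d_0$. The second follows from Proposition 7-i and the convexity bound $(\gamma d+x)^p\le\gamma d^p+(1-\gamma)^{1-p}x^p$.

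**Item ii.** On $\{m=\tilde m\}$, the point $\theta'$ is the projection of $\theta^+$ on $\mathbb T$, so $d(\theta')\le d(\theta^+)$. Put $w:=\theta^+-\theta'$; we may assume $w\ne0$. Let $r_1>0$ be the distance from $\mathcal C$ to the boundary of $\mathbb T$. For $z\in\mathcal C$, the point $z+r_1w/\|w\|$ lies in $\mathbb T$. The variational inequality for the projection then gives, for every $x$ on the segment $[\theta',\theta^+]$,

$$
\langle x-z,w\rangle_D\ge\langle\theta'-z,w\rangle_D\ge r_1\|w\|.
$$

Let $z$ be the projection of $Px+\chi(x)+o$ on $\mathcal C$. The derivative of $y$ at $x$ in the direction $w$ is

$$
2\langle Px+\chi(x)+o-z,\ Pw+\chi'(x)w\rangle_D=2\langle x-z,w\rangle_D+O\big((d(x)+\|o\|)\|w\|\big).
$$

By convexity, $d(x)\le d(\theta^+)$. So the derivative is nonnegative on the whole segment as soon as $d(\theta^+)+\|o\|\le2d_1$, for a small enough $d_1$. By Item i and Proposition 7-i, this condition and the equality $m=\tilde m$ both hold outside an event of probability $O(N^{-p})$. □

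In the remaining proofs, these estimates are applied conditionally on $\mathcal F_t$, with $\theta=\theta^t$ and $N=N_{t+1}$. By Proposition 1, the smallness conditions on $d$ almost surely hold for all large $t$.

### 5.4 Proof of Theorems 2 and 3

Set $p:=2$ for Theorem 2 and $p:=3$ for Theorem 3. By (11), $\|\mathbb E[\Delta]\|=O(\delta^p)$ in each case. Fix $z\in\mathcal L\cap\operatorname{int}\mathbb T$ and define

$$
V(x):=\|Px-z\|^2+A\,d(x)^p,\qquad \Xi:=V(\theta^+)-V(\theta).
$$

We have $\delta^p\le C(d^p+N^{-p/2})$. By (11) and Lemma 8-i, we can therefore fix $A$ so large that

$$
\mathbb E[\Xi]\le-d^p+C_1N^{-p/2}. \tag{12}
$$

By Lemma 8-ii with $\mathcal C=\{z\}$, $\chi=0$ and $o=0$, for small $d$ we have $V(\theta')\le V(\theta^+)$ outside an event of probability $O(N^{-2})$.

**Convergence.** Suppose that $\sum_tN_t^{-p/2}<\infty$. Since $V$ is bounded on $\mathbb T$, we eventually have

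$$
\mathbb E[V(\theta^{t+1})|\mathcal F_t]\le V(\theta^t)+CN_{t+1}^{-p/2}.
$$

Thus $V(\theta^t)$ converges almost surely. As $d(\theta^t)\to0$, so does $\|\theta^t-z\|$.

Apply this to a countable set of points $z$ that is dense in $\mathcal L$. Any two cluster points belong to $\mathcal L$ and are equidistant from each such $z$, so they coincide. This proves Theorem 2 and Theorem 3-i.

**Recurrence.** Now let $p=3$ and $\sum_tN_t^{-3/2}=\infty$. Fix $\eta>0$. We claim that there is $\lambda\ge1$ such that

$$
\mathbb E[e^{-\lambda\Xi}]\ge1+N^{-3/2} \tag{13}
$$

whenever $\|P\theta-z\|\ge\eta$, $d\le d_1$ and $N$ is large. We use the inequality $e^{-x}\ge1-x+\frac13\min(x^2,1)$, valid on $\mathbb R$.

If $d^3\ge(C_1+1)N^{-3/2}$, then (13) follows from (12) for every $\lambda\ge1$. Otherwise $d\le LN^{-1/2}$ with $L:=(C_1+1)^{1/3}$. In that case, $\Xi-2\langle P\theta-z,\Delta\rangle_D$ is $O(N^{-3/2})$ in $L^1$. By Proposition 7-iv and Markov's inequality, there is $c>0$ such that $\mathbb P(|\Xi|\ge cN^{-3/4})\ge c$ for large $N$. For fixed $\lambda$ and large $N$, it follows that

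$$
\mathbb E[e^{-\lambda\Xi}]\ge1+\big(c^3\lambda^2/3-C_1\lambda\big)N^{-3/2}.
$$

A large enough $\lambda$ gives (13).

The function $\Psi:=e^{-\lambda V}$ is at most one, and it is bounded away from zero on $\mathbb T$. Replacing $\theta^+$ by $\theta'$ costs $O(N^{-2})$. Hence there are $c'>0$ and a deterministic $t_0$ such that, for $t\ge t_0$,

$$
\mathbb E[\Psi(\theta^{t+1})|\mathcal F_t]\ge\Psi(\theta^t)+c'N_{t+1}^{-3/2}\quad\text{on }\{\|P\theta^t-z\|\ge\eta,\ d(\theta^t)\le d_1\}.
$$

For $t_1\ge t_0$, let $T$ be the first time $t\geq t_1$ at which this event fails. Summing the inequality gives $c'\,\mathbb E\sum_{t_1\le t<T}N_{t+1}^{-3/2}\le1$. Since the series diverges, $T<\infty$ almost surely.

This holds for every $t_1$, and $d(\theta^t)\to0$. Therefore $\|P\theta^t-z\|<\eta$ infinitely often. Let $\eta$ range over the positive rationals and $z$ over a countable set dense in $\mathcal L$. Every point of $\mathcal L$ is then a cluster point, and by Proposition 1 there are no others. □

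### 5.5 Proof of Theorem 4

**Step 1.** We remove the dependence of the drift on the current error by solving a Poisson equation, a standard device in stochastic approximation (Benveniste et al., 1990). Set

$$
\chi(x):=\sum_{i\ge0}\Lambda Q\big((I-M)^ix\big).
$$

The series converges, because $Q$ is invariant under translations by $K$ and $I-M$ is a strict contraction on the orthogonal complement of $K$. We have $\chi(x)-\chi((I-M)x)=\Lambda Q(x)$.

By Proposition 7-ii, $\theta^+=(I-M)\theta+\tilde\zeta+R/\ell$, where $\tilde\zeta:=D^{-1}\zeta/(\ell h_0)$ is centered. By (5), the covariance matrix of $\tilde\zeta$ in the basis $(u_i)$ is diagonal with entries $q(1-q)\mu_i/(\ell h_0^2N)$, up to an error $O(d/N)$. Also, $\chi(u_i)=\Lambda Q(u_i)/(\mu_i(2-\mu_i))$ when $\mu_i>0$, and $Q(u_i)=0$ otherwise. Bounding the terms that involve $R$ by the Cauchy–Schwarz inequality, we get

$$
\mathbb E[\chi(\theta^+)]-\chi(\theta)=-\Lambda Q(\theta)+\frac{q(1-q)}{\ell h_0^2N}\sum_i\frac{\Lambda Q(u_i)}{2-\mu_i}+O(\delta^{5/2}). \tag{14}
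$$

Let $\bar\beta$ be the vector formed by the first two terms of (4). By H4 and the paragraph preceding it, we can write $\beta(N_t)=\bar\beta+\varepsilon_t+\varepsilon_t'$. Here the vectors $\varepsilon_t$ tend to zero, the $\varepsilon_t'$ are bounded, and $\sum_t\varepsilon'_t/N_t$ converges. Set

$$
o_t:=\sum_{i>t}\Lambda\varepsilon_i'/N_i,\qquad \pi_t(x):=Px+\chi(x)+o_t,
$$

so that $o_t\to0$. By (11) and (14), the increment $\hat\Delta:=\pi_{t+1}(\theta^+)-\pi_t(\theta)$ satisfies

$$
\mathbb E[\hat\Delta]=\frac{\Lambda(a+\varepsilon_{t+1})}N+O(\delta^{5/2}),\qquad \mathbb E\|\hat\Delta\|^2=O(\delta^3). \tag{15}
$$

**Step 2.** Fix $\eta>0$, and let $a^\star:=\max_{\mathcal L}\langle a,\cdot\rangle\ge0$. By compactness, there is $\alpha>0$ such that $\langle a,x\rangle\le a^\star-3\alpha$ for all $x\in\mathcal L$ at distance at least $\eta/2$ from $\mathcal L_a$. Choose $\vartheta\in(0,1)$ with $\vartheta a^\star\le\alpha$ and $\vartheta\max_{\mathcal L}\|\cdot\|\le\eta/4$. The set $\mathcal C:=(1-\vartheta)\mathcal L_a$ is a compact convex subset of $\mathcal L\cap\operatorname{int}\mathbb T$.

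Let $z$ be the projection of $\pi_t(\theta)$ on $\mathcal C$. The point $\pi_t(\theta)$ is within $O(d+\|o_t\|)$ of $\mathcal L$. Hence, for small $d$ and large $t$,

$$
\|\pi_t(\theta)-z\|\ge\eta\quad\Longrightarrow\quad\langle a,\pi_t(\theta)-z\rangle\le-\alpha . \tag{16}
$$

Define

$$
V_t(x):=\operatorname{dist}(\pi_t(x),\mathcal C)^2+\kappa\,d(x)^2,\qquad \Xi:=V_{t+1}(\theta^+)-V_t(\theta),
$$

where $\kappa:=\alpha/(\ell C_2)$ and $C_2$ is the constant of Lemma 8-i. Suppose that $V_t(\theta)>2\eta^2$, that $d$ is small and that $t$ is large. Then (16) applies. We bound $\operatorname{dist}(\pi_{t+1}(\theta^+),\mathcal C)$ by $\|\pi_t(\theta)+\hat\Delta-z\|$ and use (15) to obtain

$$
\mathbb E[\Xi]\le-\frac{\alpha}{\ell N}-\kappa(1-\gamma)d^2+\frac{C\|\varepsilon_{t+1}\|}N+C\delta^{5/2}\le-c\,\delta^2. \tag{17}
$$

Whatever the value of $V_t(\theta)$, (15) and Lemma 8-i give $\mathbb E[\Xi^2]=O(\delta^3)$. Moreover, $|\Xi|\le C(\|\tilde m\|+1/N)$, so $\mathbb E|\Xi|^n=O(\delta^n)$ for every $n\geq1$.

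**Step 3.** By H3-b, choose an integer $n\ge3$ with $\sum_tN_t^{-n/2}<\infty$. Lemma 8 and the Robbins–Siegmund theorem, applied to $d(\theta^t)^n$, give $\sum_td(\theta^t)^n<\infty$. Thus $\delta_t:=d(\theta^t)+N_{t+1}^{-1/2}$ satisfies $\sum_t\delta_t^n<\infty$ almost surely.

Set $x_t:=(V_t(\theta^t)-2\eta^2)_+$. For all real $x$,

$$
(x+\Xi)_+^n\le x_+^n+nx_+^{n-1}\Xi+C\big(x_+^{n-2}\Xi^2+|\Xi|^n\big).
$$

Combining this with Step 2 and Lemma 8-ii, we obtain, for all large $t$,

$$
\begin{aligned}
\mathbb E[x_{t+1}^n|\mathcal F_t]&\le x_t^n-cn\,x_t^{n-1}\delta_t^2+Cx_t^{n-2}\delta_t^3+C\delta_t^n\\
&\le x_t^n-c\,x_t^{n-1}\delta_t^2+C'\delta_t^n .
\end{aligned}
$$

The last line holds because $Cx_t^{n-2}\delta_t^3$ can exceed $c(n-1)x_t^{n-1}\delta_t^2$ only when $x_t=O(\delta_t)$.

By the Robbins–Siegmund theorem, $x_t$ converges and $\sum_tx_t^{n-1}/N_{t+1}<\infty$. Since $\sum_tN_t^{-1}=\infty$, the limit is zero. As $\pi_t(\theta^t)-\theta^t\to0$, we conclude that

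$$
\limsup_t\operatorname{dist}(\theta^t,\mathcal L_a)\le(\sqrt2+1/4)\,\eta
$$

almost surely. Letting $\eta\to0$ along a sequence completes the proof. □

## 6 Conclusion

Under its own assumptions, the convergence theorem for `SAM2` cannot be strengthened from a set to a point, even for a well-specified quantile regression with Gaussian covariates. In the collinear models of H1–H3, the weakest condition that guarantees convergence for all models and tie rules is $\sum_tN_t^{-1}<\infty$. In each balanced model, the exact condition is $\sum_tN_t^{-3/2}<\infty$. The motion along the minimizers comes from solving $\ell$ quantile problems separately, since no observed loss varies in those directions.

Some cases are not settled here. If $a$ is orthogonal to $K$ but the model is not balanced, Theorem 4 adds nothing to Proposition 1, and we have only the sufficient condition of Theorem 2. We have also not treated an $L_1$ penalty or a proximal term in the majorizer.
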